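# Which Densities Can a Soft-Constrained Neural Network Learn? A Cube-Integrability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The soft-constrained neural network for density estimation (SC-NN-4pdf) fits a normalized network to nearest-neighbor estimates of the unknown density p. These targets are asymptotically correct for every p, and we ask whether the trained network is too. It is not. When the network has fewer degrees of freedom than the nearest-neighbor estimator, ∫p³ < ∞ is the weakest integrability condition that guarantees L¹ consistency. The condition suffices with no smoothness assumption, sample splitting, or bound on the weights. If it fails and p vanishes on a set of positive measure, then for a generic rearrangement of p the error approaches its largest possible value along a subsequence, and every probability measure on the domain is a limit point of the estimates. The exponent 3 also governs stability among smooth densities. Passing targets and outputs through a bounded link function makes the method consistent for every density.

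**Keywords:** soft-constrained neural network; density estimation; nearest neighbors; universal consistency; Baire category

## 1. Introduction

One way to estimate a probability density function (pdf) with a neural network is to label the data with a classical estimate and regress the network on the labels. Parzen neural networks [1] use kernel estimates for this purpose. The SC-NN-4pdf [2] uses the nearest-neighbor estimate [3], and normalizes the network inside the training criterion. Trentin [4] studied which pdfs it can *model*, singling out the continuous, compactly supported ("nonpaltry") ones. For these he gave an L² convergence theorem, under assumptions meant to ensure that backpropagation reaches a global minimum. Neither the targets nor the approximation properties of the network depend on continuity, however. This suggests a different question: which pdfs can the SC-NN-4pdf *learn*?

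The available theory does not answer it. The closest result is the oracle inequality of Bos and Schmidt-Hieber [5] for kernel targets. It yields rates of convergence, but requires a Hölder density, uniformly bounded networks, and a split sample. Distribution-free theorems on neural regression [6] concern independent responses and unnormalized networks. Devroye and Györfi [7] found an exact consistency condition for a nearest-neighbor estimate of entropy, but there no model is fitted. To our knowledge, no sharp condition is known for networks trained on estimated density values.

We show that the threshold is cube integrability, and that it is caused by the loss function. Two ideas are borrowed. The factorization of a nearest-neighbor estimate into a distribution-free term and a local average, dominated by the maximal function, is taken from [7,8]. The use of Baire category to exhibit estimates that wander everywhere goes back to Freedman's work on Bayes procedures [9]. The new ingredient is a "comb" of small probability, whose teeth are resolved by the targets but not by the network, and which captures almost all the mass of the estimate.

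Section 2 fixes the setup. Section 3.1 proves sufficiency, Section 3.2 proves the converse, and Section 3.3 shows that the capacity assumption in the converse is sharp. Section 4 concludes.

## 2. Materials and Methods

All pdfs are defined on $I_d=[0,1]^d$ and extended by zero. We write $|A|$ for Lebesgue measure, $\|\cdot\|_s$ for the norm of $L^s(I_d)$, $B(x,r)$ for a closed Euclidean ball, and $\omega=|B(0,1)|$. The letter $c$ denotes constants depending only on $d$. The sample $x_1,\dots,x_n$ is i.i.d., with empirical measure $\hat P$. A subscript on $P$ or $E$ indicates the sampled pdf.

### 2.1. The Training Criterion

Let $B_i$ be the smallest ball centered at $x_i$ that contains $k_n$ other sample points. The targets are $Y_i=k_n/(n|B_i|)$. The network computes a continuous function $\varphi(\cdot,\mathbf w)$ through a ReLU output unit, and its estimate is $q=\varphi/\int\varphi$. The criterion of [2,4] is

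$$\mathcal L(\mathbf w)=\frac12\sum_{i=1}^n\big(Y_i-q(x_i)\big)^2+\frac\rho2\Big(1-\int\varphi\Big)^2. \tag{1}$$

Let $\mathcal F_n$ be the set of estimates $q$ realized by the architecture used at sample size $n$, with unrestricted weights. A *link* is a continuous, concave, strictly increasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. Define

$$R_n(q)=\frac1n\sum_{i=1}^n\big(\psi(Y_i)-\psi(q(x_i))\big)^2,\qquad \mathcal M_n(\eta)=\Big\{q\in\mathcal F_n: R_n(q)<\inf_{\mathcal F_n}R_n+\eta\Big\}. \tag{2}$$

The SC-NN-4pdf is the case $\psi(t)=t$. Indeed, rescaling the output layer removes the penalty in Equation (1) without changing $q$. Hence, for any $\rho\ge0$, weights that minimize $2\mathcal L/n$ to within less than $\eta$ give an estimate in $\mathcal M_n(\eta)$. The link $\sqrt t$ is the transformation applied to bin counts in [10].

Replacing $\mathcal F_n$ by a countable uniformly dense subset changes none of the suprema in our statements, so they are measurable.

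**Definition 1.** *A pdf $p$ is learnable if $E_p\sup_{q\in\mathcal M_n(\eta_n)}\|q-p\|_1\to0$ for every positive sequence $\eta_n\to0$.*

### 2.2. Hypotheses and Tools

Let $v_n\ge1$ bound the pseudo-dimension of $\mathcal F_n$, that is, the Vapnik–Chervonenkis (VC) dimension of the sets $\{(x,t):q(x)<t\}$. For any fixed function $u$, the sets $\{q<u\}$ then have VC dimension at most $v_n$. We assume throughout:

* **(H1)** $3\le k_n<n$, $k_n\to\infty$, and $k_n/n\to0$.
* **(H2)** Every continuous pdf on $I_d$ is the uniform limit of a sequence $q_n\in\mathcal F_n$.
* **(H3)** $v_n/n\to0$.

The nearest-neighbor estimator has about $n/k_n$ degrees of freedom. Section 3.2 also assumes that the network has fewer:

* **(H4)** $v_nk_n/n\to0$.

For example, take $k_n=\lfloor k\sqrt n\rfloor$ and one hidden layer of $m_n\to\infty$ logistic units, as in [4]. Then (H2) follows from [11], and $v_n=O(m_n^4)$ by [12]. Thus (H3) holds if $m_n=o(n^{1/4})$, and (H4) holds if $m_n=o(n^{1/8})$. For hidden ReLUs, (H2) holds as well [13], and $v_n=O(m_n\log m_n)$ [14].

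We use two standard tools. First, let $\mathcal A$ have VC dimension at most $v$, let $y_1,\dots,y_N$ be fixed points, and let $\xi_1,\dots,\xi_N$ be independent Bernoulli($\theta$) variables. Symmetrization and chaining [15] give

$$E\sup_{A\in\mathcal A}|\hat P(A)-P(A)|\le c\sqrt{v/n},\qquad E\sup_{A\in\mathcal A}\Big|\sum_{i=1}^N(\xi_i-\theta)1_A(y_i)\Big|\le c\sqrt{vN}. \tag{3}$$

Second, the maximal function $f^*(x)=\sup_r|B(x,r)|^{-1}\int_{B(x,r)}|f|$ satisfies [16]

$$|\{f^*>t\}|\le\frac ct\int_{\{|f|>t/2\}}|f|,\qquad \|f^*\|_2\le c\|f\|_2. \tag{4}$$

## 3. Results

### 3.1. Consistency

For a sample from $g$, put

$$U_i=\int_{B_i}g,\qquad W_i=\frac{k_n}{nU_i},\qquad G_i=\frac{U_i}{|B_i|}.$$

Then $Y_i=W_iG_i$ and $G_i\le g^*(x_i)$.

**Lemma 1.**

*(a) $U_1$ is independent of $x_1$, and its law does not depend on $g$. Moreover, $P(U_1\le s)\le ns$, $EW_1^2\le9/2$, and $E(W_1-1)^2\to0$.*

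*(b) $P_g(g^*(x_1)>t)\le c\,P_g(2g(x_1)>t)$ for all $t>0$.*

*(c) If the $n$-th sample is drawn from $p_n$ and $\|p_n-p\|_1\to0$, then $Y_1-p(x_1)\to0$ in probability.*

**Proof.** (a) Given $x_1$, the variable $U_1$ is the $k_n$-th smallest of $n-1$ independent uniform variables. This gives the first three claims. The others follow from

$$EU_1^{-1}=\frac{n-1}{k_n-1},\qquad EU_1^{-2}=\frac{(n-1)(n-2)}{(k_n-1)(k_n-2)}.$$

(b) The left side is at most $P_g(g(x_1)>t)+t|\{g^*>t\}|$. Apply Equation (4).

(c) The law of $x_1$ converges to $p$ in total variation. If the radius of $B_1$ exceeds a fixed $r>0$, then $\int_{B(x_1,r)}p\le U_1+\|p_n-p\|_1$. The right side tends to zero in probability, while the left side converges in law to a positive variable. So the radius tends to zero in probability.

By Lebesgue's differentiation theorem, $|B_1|^{-1}\int_{B_1}p-p(x_1)\to0$ in probability. This average differs from $G_1$ by at most $(p_n-p)^*(x_1)$, which tends to zero in probability by Equation (4). Finally, $W_1\to1$ in probability. □

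The next lemma shows that a small training error certifies the estimate, whatever the pdf. The unit integral does the work usually done by bounds on the weights.

**Lemma 2.** *In the setting of Lemma 1(c), suppose that $\inf_{\mathcal F_n}R_n\to0$ in probability and $\eta_n\to0$. Then*

$$E_{p_n}\sup_{q\in\mathcal M_n(\eta_n)}\|q-p\|_1\to0. \tag{5}$$

**Proof.** Fix $\epsilon,\gamma\in(0,1)$, and let $A_q=\{q<(1-\epsilon)p\}$. Since $p$ and $q$ both integrate to one, Scheffé's identity gives

$$\|q-p\|_1=2\int(p-q)_+\le2\epsilon+2\int_{A_q}p. \tag{6}$$

By Equation (3) and (H3), $\sup_q|\int_{A_q}p-\hat P(A_q)|\to0$ in probability.

Put $\Delta_i=\psi(Y_i)-\psi((1-\epsilon)p(x_i))$. If $x_i\in A_q$ and $\Delta_i>\gamma$, the $i$-th residual in $R_n(q)$ exceeds $\gamma$. Therefore

$$\hat P(A_q)\le n^{-1}\#\{i:\Delta_i\le\gamma\}+R_n(q)/\gamma^2.$$

The last term tends to zero in probability, uniformly on $\mathcal M_n(\eta_n)$. Since $\|q-p\|_1\le2$, Lemma 1(c) bounds the upper limit in Equation (5) by

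$$2\epsilon+2P_p\big(\psi(p(x_1))-\psi((1-\epsilon)p(x_1))\le\gamma\big).$$

As $\psi$ is strictly increasing, this probability vanishes when $\gamma\to0$. Now let $\epsilon\to0$. □

**Theorem 1.** *Every pdf with $\int p\,\psi(p)^2<\infty$ is learnable. In particular, the SC-NN-4pdf learns every pdf in $L^3$, and with a bounded link, such as $t/(1+t)$, every pdf is learnable.*

*More generally, Equation (5) holds whenever $\eta_n\to0$, $\|p_n-p\|_1\to0$, and the variables $\psi(p_n(x_1))^2$, with $x_1\sim p_n$, are uniformly integrable.*

**Proof.** We prove the general statement. Concavity gives $\psi(st)\le\max(1,s)\psi(t)$, so

$$\psi(Y_1)^2\le\max(1,W_1)^2\,\psi(p_n^*(x_1))^2.$$

By Lemma 1(a,b), the two factors are independent and each is uniformly integrable. Hence so is $\psi(Y_1)^2$. Lemma 1(c) now shows that $\int p\,\psi(p)^2<\infty$ and that, for every continuous pdf $u$,

$$ER_n(u)\to\int p\,\big(\psi(p)-\psi(u)\big)^2. \tag{7}$$

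By (H2), the right side bounds $\limsup E\inf_{\mathcal F_n}R_n$.

This bound can be made arbitrarily small. First replace $p$ by $\min(p,T)/\int\min(p,T)$, which is at most $2p$ for large $T$. Then approximate this bounded pdf almost everywhere by uniformly bounded continuous pdfs. Dominated convergence applies at both steps. Thus $E\inf R_n\to0$, and Lemma 2 completes the proof. □

### 3.2. Sharpness of the Integrability Condition

In this Section we assume (H4) and take $\psi(t)=t^\alpha$ with $0<\alpha\le1$. The condition of Theorem 1 becomes $p\in L^{1+2\alpha}$.

The mechanism is easiest to see for $\alpha=1$. In a box of volume $1/H$, let the pdf equal $H$ on a fine comb that fills a fraction $M/H^2$ of the box, and zero between the teeth. The comb has probability $M/H^2$, yet ignoring it adds about $M$ to the loss. A network that cannot resolve the teeth must be close to $H$ on most of the box, and this uses up its unit mass. To reach the exact threshold, we need many heights at once.

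**Lemma 3.** *Let $\epsilon,\sigma\in(0,1)$ and $a\ge1$, and set*

$$\Lambda=2a+\frac2{\omega\sigma^d},\qquad M=\frac{13\Lambda^2}{\alpha^2\epsilon^4}.$$

*Let $h=\sum_jH_j1_{D_j}$ be a pdf, where the $D_j$ are finitely many disjoint open boxes with union $D$, and $\theta_j:=MH_j^{-2\alpha}\le1$. There are sets $C_n\subset D$, with $|C_n\cap D_j|\to\theta_j|D_j|$, that have the following property. Suppose that, for large $n$, the pdfs $g_n$ satisfy*

*(i) $h\le g_n\le h+1$ on $C_n$;*

*(ii) $g_n(x)=0$ if $x\notin C_n$ and $\operatorname{dist}(x,D)<\sigma$;*

*(iii) $\int_{B\setminus D}g_n\le a|B|+n^{-3}$ for every ball $B$.*

*Then $\limsup_nE_{g_n}\sup_{q\in\mathcal M_n(1)}\|q-h\|_1\le8\epsilon$.*

**Proof.** We first construct the comb. Let $K=\lceil(nv_n/k_n)^{1/(2d)}\rceil$ and $N=K^d$. By (H4),

$$v_n/N\to0,\qquad Nk_n/n\to0. \tag{8}$$

Cut each side of $D_j$ into $K$ equal parts, obtaining $N$ cells $y_i+D_j^0$. Keep the $i$-th cell if $\xi_i=1$, where the $\xi_i$ are independent Bernoulli($\theta_j$). Let $C_n$ be the union of all the cells kept. For any measurable $A$,

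$$|C_n\cap D_j\cap A|-\theta_j|D_j\cap A|=\int_{D_j^0}\sum_{i=1}^N(\xi_i-\theta_j)1_A(y_i+y)\,dy.$$

Let $\mathcal A_n$ consist of $D$ and the sets $A_q=\{q<(1-\epsilon)h\}$, $q\in\mathcal F_n$. Its VC dimension is at most $v_n+1$. Applying Equation (3) for each $y$, and then Equation (8), we can fix realizations of $C_n$ such that

$$\max_j\sup_{A\in\mathcal A_n}\big||C_n\cap D_j\cap A|-\theta_j|D_j\cap A|\big|\to0. \tag{9}$$

Next we examine the targets. By Lemma 1(a), the event $\Omega_n=\{\min_iU_i\ge2n^{-3}\}$ has probability at least $1-2/n$. On this event, (iii) gives

$$G_1\le2a+\frac2{|B_1|}\int_{B_1\cap D}g_n\le\Lambda':=2\big(a+1+\max_jH_j\big).$$

Define $r_n$ by $\omega r_n^d=2k_n/n$, so that $Kr_n\to0$ by Equation (8). There are three cases on $\Omega_n$.

* Suppose $x_1\notin C_n$. By (ii), almost surely $\operatorname{dist}(x_1,D)\ge\sigma$. Then $h(x_1)=0$, and $B_1$ can meet $D$ only if $|B_1|\ge\omega\sigma^d$. Thus $G_1\le\Lambda$.
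* Suppose $B(x_1,r_n)$ lies in a kept cell and $W_1>1/2$. Since every $H_j\ge1$, this ball has probability at least $2k_n/n>U_1$. It therefore contains $B_1$, and $|G_1-h(x_1)|\le1$.
* The remaining case has probability $o(1)$. Indeed, $W_1\to1$ in probability, the $g_n$ are uniformly bounded on $D$, and the points of $D$ within $r_n$ of a cell boundary have measure $O(Kr_n)$.

In the first two cases $|G_1^\alpha-h(x_1)^\alpha|\le\Lambda$, and in the third this difference is at most $\Lambda'$. In all cases $|Y_1^\alpha-G_1^\alpha|\le\Lambda'|W_1-1|$. By symmetry and Lemma 1(a),

$$\limsup_nE[R_n(h)1_{\Omega_n}]\le\Lambda^2. \tag{10}$$

We now bound the loss of the trained network. Choose a continuous pdf $u$ that vanishes outside $D$ and satisfies $\int(h+1)(u^\alpha-h^\alpha)^2\le1$. By (H2), choose $q_n\in\mathcal F_n$ converging uniformly to $u$. Minkowski's inequality and Equation (10) give

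$$\limsup_n E[R_n(q_n)1_{\Omega_n}]\le(\Lambda+1)^2\le4\Lambda^2.$$

By Markov's inequality, with probability at least $1-2\epsilon-o(1)$ we have both $R_n(h)\le\Lambda^2/\epsilon$ and $R_n(q_n)\le4\Lambda^2/\epsilon$. On that event, every $q\in\mathcal M_n(1)$ has $R_n(q)\le5\Lambda^2/\epsilon$, and so

$$\frac1n\sum_i\big(q(x_i)^\alpha-h(x_i)^\alpha\big)^2\le2R_n(q)+2R_n(h)\le\frac{12\Lambda^2}\epsilon. \tag{11}$$

On the other hand, $h^\alpha-q^\alpha\ge\alpha\epsilon H_j^\alpha$ on $A_q\cap D_j$. By (i) and Equations (3) and (9), the left side of Equation (11) is at least

$$\begin{aligned}\alpha^2\epsilon^2\sum_jH_j^{2\alpha}\hat P(A_q\cap D_j)&\ge\alpha^2\epsilon^2\sum_jH_j^{1+2\alpha}\theta_j|A_q\cap D_j|-o_P(1)\\&=\frac{13\Lambda^2}{\epsilon^2}\int_{A_q}h-o_P(1),\end{aligned}$$

uniformly in $q\in\mathcal F_n$. Hence, with probability at least $1-2\epsilon-o(1)$, all $q\in\mathcal M_n(1)$ satisfy $\int_{A_q}h\le\epsilon$. Equation (6), with $h$ in place of $p$, then gives $\|q-h\|_1\le4\epsilon$. On the complementary event this distance is at most 2. □

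A *rearrangement* of $p$ is a pdf $g$ with $|\{g>t\}|=|\{p>t\}|$ for all $t>0$. The set $\mathcal R(p)$ of rearrangements is closed in $L^1$, so it is a complete metric space. Its members all have the same $L^s$ norms. We metrize weak convergence by $\beta(\mu,\mu')=\sup|\int f\,d(\mu-\mu')|$, where $f$ ranges over 1-Lipschitz functions bounded by 1.

**Theorem 2.** *Let $p$ be a pdf that vanishes on a subset of $I_d$ of positive measure, and suppose $\int p^{1+2\alpha}=\infty$. For all $g$ in a dense $G_\delta$ subset of $\mathcal R(p)$, and every probability measure $\mu$ on $I_d$,*

$$\liminf_{n\to\infty}\Phi_{n,\mu}(g)=0,\qquad\text{where}\quad\Phi_{n,\mu}(g)=E_g\sup_{q\in\mathcal M_n(1)}\big[\beta(q,\mu)+2-\|q-g\|_1\big]. \tag{12}$$

Thus, along a subsequence, all near-minimizers converge weakly in probability to the arbitrary measure $\mu$, and their $L^1$ error tends to 2. By Lemma 1(c), the targets nevertheless remain correct at all but a vanishing fraction of the sample points.

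**Proof.** The bracket in Equation (12) lies in $[0,4]$, so

$$|\Phi_{n,\mu}(g)-\Phi_{n,\mu'}(g')|\le(4n+1)\|g-g'\|_1+\beta(\mu,\mu').$$

The sets $\bigcup_{n\ge\ell}\{g:\Phi_{n,\mu}(g)<1/\ell\}$ are therefore open. If they are dense, Baire's theorem gives the result, on intersecting over $\ell\in\mathbb N$ and a countable dense family of measures $\mu$. So fix $g_0\in\mathcal R(p)$, $\mu$, and $\epsilon\in(0,1)$. It suffices to find $g_n\in\mathcal R(p)$, for large $n$, with

$$\|g_n-g_0\|_1\le4\epsilon,\qquad\limsup_n\Phi_{n,\mu}(g_n)\le20\epsilon. \tag{13}$$

Since Lebesgue measure has no atoms, any measure on $(0,\infty)$ of mass at most $|A|$ is the distribution of the positive values of some function that vanishes outside $A$. We use this fact repeatedly.

Choose distinct interior points $z_0,\dots,z_J$ of $I_d$ with $\beta(\mu,J^{-1}\sum_{l=1}^J\delta_{z_l})<\epsilon$. Take $\sigma<\epsilon$ so small that the balls $B(z_l,2\sigma)$, $0\le l\le J$, are disjoint subsets of $I_d$ whose union $Z$ satisfies

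$$|Z|\le\tfrac12|\{g_0=0\}\cap I_d|,\qquad\int_Zg_0<\epsilon.$$

Let $Q_l\subset B(z_l,\sigma)$ be cubes of a common volume $\tau$. Choose $b\ge1$ with $\int_{\{g_0>b\}}g_0<\min(\epsilon,\tau)$. For Borel sets $S\subset(b,\infty)$, put $\nu(S)=|\{g_0\in S\}|$. Both the mass and the first moment of $\nu$ are less than $\tau$. Take $M$ from Lemma 3, with $a=b+2^d$. We assemble $g_n$ from three parts with disjoint supports, and set it to zero elsewhere.

*The values up to $b$.* Keep $g_0$ unchanged on $\{0<g_0\le b\}\setminus Z$. Move its values on $\{0<g_0\le b\}\cap Z$ into $(I_d\cap\{g_0=0\})\setminus Z$, which has measure at least $|Z|$.

*The comb.* Fix an integer $H_0>\max(b,1/\tau,M^{1/(2\alpha)})$. By hypothesis,

$$\sum_{H\ge H_0}H^{1+2\alpha}\nu([H,H+1))=\infty.$$

Hence there are finitely many integers $H\ge H_0$, and numbers $0<\lambda_H\le\nu([H,H+1))/2$, with $\sum_HH^{1+2\alpha}\lambda_H=M$. In each of $Q_1,\dots,Q_J$, take disjoint open slabs $D_{H,l}$ of volume $\lambda_HH^{2\alpha}/(JM)$. They fit, since their total volume is at most $1/H_0<\tau$. The function $h=\sum_{H,l}H1_{D_{H,l}}$ is a pdf that gives mass $1/J$ to each of these cubes.

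Let $C_n$ be the sets provided by Lemma 3. The measure of $C_n\cap\bigcup_lD_{H,l}$ tends to $\lambda_H$. For large $n$ we can therefore fill this set with values distributed as a multiple, at most one, of the restriction of $\nu$ to $[H,H+1)$.

*The remaining values.* Let $\nu_n\le\nu$ be the part of $\nu$ not yet used. Cut $Q_0$ into congruent cubes of diameter $\delta$, where $\omega(2\delta)^d\le n^{-3}$, and give each an equal share of $\nu_n$. The mean value on each small cube is at most 1. The integral of this part over a ball $B$ of radius $r$ is then at most $\omega(r+\delta)^d\le2^d|B|+n^{-3}$.

The resulting $g_n$ is a rearrangement of $p$ that satisfies (i)–(iii). It agrees with $g_0$ on a set of probability at least $1-2\epsilon$, which proves the first half of Equation (13). Moreover, $\beta(h,\mu)\le2\epsilon$, and $\int_Dg_n<\epsilon$ implies $\|h-g_n\|_1\ge2-2\epsilon$. Therefore

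$$\beta(q,\mu)+2-\|q-g_n\|_1\le4\epsilon+2\|q-h\|_1.$$

Lemma 3 gives the second half. □

For the SC-NN-4pdf itself, the two theorems identify the weakest integrability condition.

**Corollary 1.** *Let $\psi(t)=t$, and let $\Theta:[0,\infty)\to[0,\infty)$ be nondecreasing. All pdfs with $\int_{I_d}\Theta(p)<\infty$ are learnable if and only if $\liminf_{t\to\infty}\Theta(t)/t^3>0$.*

**Proof.** Sufficiency is Theorem 1. If the lower limit is zero, choose $t_1\ge2$ and $t_{j+1}\ge2t_j$ with $\Theta(t_j)\le2^{-j}t_j^3$. Take disjoint sets $S_j\subset I_d$ with $|S_0|=1/2$ and $|S_j|=t_j^{-3}$ for $j\ge1$, and define

$$p=t_01_{S_0}+\sum_{j\ge1}t_j1_{S_j}, \tag{14}$$

where $t_0\in(0,2)$ makes $p$ a pdf. Then $\int\Theta(p)<\infty$, $\int p^3=\infty$, and $p$ vanishes on a set of positive measure. By Theorem 2, some rearrangement of $p$ is not learnable. □

The same exponent appears among the nonpaltry pdfs of [4], which are continuous on $\mathbb R^d$ and vanish outside $I_d$.

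**Corollary 2.** *Let $\psi(t)=t$, let $p$ be nonpaltry, and let $\eta_n\to0$. Equation (5) holds whenever $\|p_n-p\|_3\to0$. However, there are smooth nonpaltry pdfs $p_n$ such that $\|p_n-p\|_s\to0$ for every $1\le s<3$, and*

$$E_{p_n}\inf_{q\in\mathcal M_n(1)}\|q-p_n\|_1\to2.$$

**Proof.** Convergence in $L^3$ gives the uniform integrability required by Theorem 1.

For the second claim, fix $\epsilon\in(0,1)$. Choose a ball $Z=B(z,2\sigma)\subset I_d$ so small that $f=p1_{Z^c}/\int_{Z^c}p$ satisfies $\|f-p\|_3<\epsilon$. Apply Lemma 3 with $a=\sup f$ and $h=H1_D$, where $H$ is large and $D\subset B(z,\sigma)$ is a cube of volume $1/H$. Put

$$g_n=(1-H|C_n|)f+H1_{C_n}.$$

Here $H|C_n|\to MH^{-2}$ and $H^{3-\epsilon}|C_n|\to MH^{-\epsilon}$. For a sufficiently large fixed $H$, and all large $n$, we obtain

$$\|g_n-p\|_{3-\epsilon}<2\epsilon,\qquad E_{g_n}\inf_{q\in\mathcal M_n(1)}\|q-g_n\|_1>2-10\epsilon.$$

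For fixed $n$, both inequalities survive a small $L^3$ perturbation of $g_n$. We may thus replace $g_n$ by a smooth pdf supported inside $I_d$. Finally, let $\epsilon\to0$ sufficiently slowly with $n$. □

### 3.3. Sharpness of the Capacity Condition

Let $d=1$ and $\psi(t)=t$, and use one hidden layer of $m_n\to\infty$ ReLUs. Then $\mathcal F_n$ contains every continuous piecewise linear pdf with at most $m_n$ pieces, and each of its members has at most $\ell=2m_n+2$ pieces.

In this case $v_n=O(m_n)$. Indeed, $N$ points of the plane, ordered by abscissa, split into $\ell$ consecutive groups in at most $\binom{N+\ell}\ell$ ways. A line cuts a group of size $N_j$ in at most $(N_j+1)^2$ ways. Shattering thus requires $2^N\le e^\ell(1+N/\ell)^{3\ell}$, which forces $N=O(\ell)$.

Consequently, Theorem 2 applies whenever $m_nk_n/n\to0$. Its conclusion fails on the other side of this boundary.

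**Theorem 3.** *For these networks, suppose $m_n=o(n)$ and $m_nk_n/n\to\infty$. There is a pdf $p\notin L^3$, vanishing on a set of positive measure, all of whose rearrangements are learnable.*

**Proof.** Put $\gamma_n=n/(m_nk_n)$, which tends to zero. Take $p$ as in Equation (14), with $t_j$ growing so fast that $\gamma_n\#\{j\ge1:t_j\le n\}\to0$. Then $p\in L^2\setminus L^3$, and

$$\int_{\{p>n\}}p=O(n^{-2}),\qquad\int p\min(p,n)^2=o(1/\gamma_n).$$

Draw the sample from any $g\in\mathcal R(p)$. By Lemma 1(b), $\max_ig^*(x_i)\le2n$ with probability tending to one. By Lemma 1(a,b), $E[W_1^2\min(g^*(x_1),2n)^2]=o(1/\gamma_n)$. Hence

$$\frac{\gamma_n}n\sum_iY_i^2\to0\quad\text{in probability}. \tag{15}$$

For $x\in[0,1]$, let $r(x)$ be the radius of the smallest interval centered at $x$ that contains $k_n+1$ sample points. Set $Y(x)=k_n/(2nr(x))$, so that $Y(x_i)=Y_i$. For fixed $x$, the probability of this interval has the Beta$(k_n+1,n-k_n)$ law. As in Lemma 1, it follows that $EY(x)^2\le c\,g^*(x)^2$, and that $Y(x)\to g(x)$ in probability at Lebesgue points with $g(x)>0$. The convergence also holds at Lebesgue points with $g(x)=0$: small intervals have small averages, while $r(x)>r_0$ implies $Y(x)\le k_n/(2nr_0)$. Since $g^*\in L^2$, dominated convergence gives $E\|Y-g\|_1\to0$.

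The function $r$ is positive and 1-Lipschitz, so $|(\log Y)'|\le1/r=2nY/k_n$ almost everywhere. Divide $[0,1]$ into $\lfloor m_n/2\rfloor$ intervals on which $Y$ has equal integrals. The oscillation of $\log Y$ on each is at most $2n\|Y\|_1/(k_n\lfloor m_n/2\rfloor)=O_P(\gamma_n)$. The linear interpolant $\tilde Y$ at their endpoints therefore satisfies $\sup|\tilde Y/Y-1|=O_P(\gamma_n)$. In particular, $\|\tilde Y-g\|_1\to0$ in probability. Define

$$q=\tilde Y+\kappa\min(\tilde Y,1),\qquad\kappa=\frac{1-\int\tilde Y}{\int\min(\tilde Y,1)}.$$

Then $\kappa\to0$ in probability. When $|\kappa|<1$, the function $q$ is a pdf with at most $m_n$ pieces, so it belongs to $\mathcal F_n$. By Equation (15),

$$R_n(q)\le2\kappa^2+O_P(\gamma_n^2)\,\frac1n\sum_iY_i^2\to0\quad\text{in probability}.$$

Lemma 2 shows that $g$ is learnable. □

## 4. Conclusions

Correct targets and a universal approximator do not by themselves make the SC-NN-4pdf consistent. When the network has fewer degrees of freedom than the nearest-neighbor estimator, the exact integrability threshold is $\int p^3<\infty$. The unit integral is responsible for both directions. It turns a small training error into a small $L^1$ error with no control on the weights, and it allows a set of tiny probability to drain the mass of the estimate from everywhere else. The link $t^\alpha$ moves the threshold to $L^{1+2\alpha}$, and a bounded link removes it.

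The results concern near-global minimizers and the $L^1$ norm. They give no rates, and they do not assert that backpropagation finds such minimizers. Theorem 2 concerns generic rearrangements, so a particular pdf outside $L^3$ may still be learnable. Its proof uses the zero set of $p$ to empty the gaps of the comb. The threshold for pdfs bounded away from zero, and the critical case $m_nk_n\asymp n$, remain open.

## Abbreviations

| Abbreviation | Meaning |
|---|---|
| pdf | Probability density function |
| ReLU | Rectified linear unit |
| SC-NN-4pdf | Soft-constrained neural network for density estimation |
| VC | Vapnik–Chervonenkis |
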